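# On Easiest Functions for Arbitrary XOR-Invariant Mutation Operators and Their Hybrids

Claude

*Autonomous unpublished manuscript*

**Abstract** An easiest function shows a mutation operator at its best. We ask how fast mutation-only search from uniformly random starting points can be when both the operator and the function may be chosen freely. We allow every XOR-invariant operator, that is, every distribution of the set of flipped bits that does not depend on the parent. We prove that with any one such operator, every algorithm needs $n\ln n-O(n)$ expected evaluations on every function of $n$ bits with a unique optimum. Hence randomised local search on OneMax is the fastest pair of operator and function, up to $O(n)$. We then determine the limits of hybridisation. With $k$ such operators, fixed in advance but selected adaptively, a function with at most $N$ optima requires $n\ln(n/(k+\ln N))-O(n\ln\ln n)$ evaluations with high probability. This is tight up to the error term for all $k\le n$ and $N\le 2^n$. The bounds hold for arbitrary populations and selection rules, even if the algorithm knows the function.

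**Keywords** Running time analysis · Lower bounds · Easiest functions · Hybridisation · Entropy

## 1 Introduction

The runtime of an algorithm on its easiest function limits what it can achieve on any problem. For standard bit mutation (SBM) with rate at most $1/2$, OneMax is easiest among functions with a unique optimum [7,18,19]. He, Chen and Yao [13] showed how to construct easiest functions for other operators.

Corus et al. [2] applied this method to the contiguous hypermutation (CHM) of artificial immune systems. They found that CHM, which needs time $\Theta(n^2\log n)$ on OneMax, needs only $\Theta(n^2)$ on a very different function, MinBlocks. They also showed that a hybrid algorithm inherits the best-case performance of its operators, and that its own easiest function can be far more intricate than theirs.

A suitable function can thus remove the logarithmic factor for CHM. This raises the question of whether some other operator, or some hybrid, removes it from the familiar $n\log n$ when paired with its own easiest function.

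The known general lower bounds assume *unbiased* operators, which are symmetric both in bit values and in bit positions. For these, Lehre and Witt [16] proved a bound of $\Omega(n\log n)$ for every function with a unique optimum. Doerr, Doerr and Yang [5] determined the complexity of OneMax up to $o(n)$. Lehre and Sudholt [15] obtained tail bounds, and Doerr, Janett and Lengler [8] obtained leading constants for static operators. For operators such as CHM, which are not symmetric in positions, the bounds we know concern particular families [10,14].

These bounds rest on Hamming distance or on coupon collecting, and neither explains the general case. For example, let an operator choose uniformly among $2n$ fixed random flip masks. Hamming distance is then irrelevant, and with high probability some subset of the first $2n$ sampled masks already leads to the optimum.

We drop the symmetry in positions altogether and keep only the symmetry in values, called XOR-invariance. Section 3 reduces mutation-only algorithms with uniform initialisation to controlled random walks. In Sect. 4 we show that a single XOR-invariant operator needs $n\ln n-O(n)$ expected evaluations to find a unique optimum. In Sect. 5 we show that adaptive choice among $k\le n$ such operators can save $n\ln k$ evaluations and no more, up to $O(n\ln\ln n)$, and we extend this to multiple optima. The adaptive unbiased model has $n+1$ basic operators, so its lower bounds complement ours and are not special cases of them.

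The proofs use several classical ideas: Han's inequality [12], the principal partition of a submodular function [11], and the coupling of a conditioned process with an unconditioned one through relative entropy [17]. The main new tool is an entropy potential over all quotients of the search space, whose growth per mutation is bounded independently of the operator (Lemma 11).

## 2 Preliminaries

We identify $\{0,1\}^n$ with the vector space $V=\mathbb F_2^n$, so that $+$ is bitwise XOR. We write $\langle\cdot\rangle$ for the linear span, $z_+=\max\{z,0\}$ and $\ell=\ln n$. Throughout, $n$ exceeds a sufficiently large absolute constant, and all constants hidden in $O(\cdot)$ are absolute.

**Definition 1** An *(XOR-invariant) operator* is a probability distribution $\mu$ on $V$. Applied to $x$, it draws a fresh *mask* $v\sim\mu$ and returns $x+v$. A *portfolio* is a list of operators $\mu_1,\dots,\mu_k$.

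Examples are SBM, CHM, heavy-tailed mutation and mutation with position-dependent rates. We study the following scheme.

---

**Algorithm 1** Mutation-only algorithm with portfolio $\mu_1,\dots,\mu_k$

1: generate a search point uniformly at random and evaluate it;
2: **repeat**
3:  **either** generate a search point uniformly at random,
4:  **or** choose an earlier point $x$ and an index $j$, and then apply $\mu_j$ to $x$;
5:  evaluate the new point;
6: **until** stopped.

---

The portfolio may be tailored to the fitness function $f$. The choices may be randomised and may depend on $f$ and on the entire history. The *runtime* $T$ is the number of evaluations up to and including the first optimum. We denote the set of optima by $S$.

We use entropy $H$, mutual information $I$ and relative entropy $D$ with natural logarithms, and their standard properties [3]. In particular, for every fixed distribution $\nu$,

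$$I(F;Y)\le \mathrm E\,D(\mathrm{law}(Y\mid F)\,\|\,\nu).\tag{1}$$

For a random point $X$ and a subspace $W$, we write $H(X+W)$ for the entropy of the random coset. For subspaces $W,W'$, the pair $(X+W,X+W')$ is equivalent to $X+(W\cap W')$, and each of its components determines $X+W+W'$. Submodularity of entropy therefore gives

$$H(X+(W\cap W'))+H(X+W+W')\le H(X+W)+H(X+W').\tag{2}$$

The same holds conditionally on any further random variable.

## 3 Easiest Functions and Controlled Walks

We first remove populations from the problem.

**Definition 2** A *strategy* assigns an operator of the portfolio to each point $x$, and a decision *accept* or *reject* to each pair $(x,v)$. Its *walk* applies the assigned operator to the current point $x$, and moves to $x+v$ if the mask $v$ is accepted.

Finding a best strategy is a finite Markov decision problem. For expected and for discounted hitting times, an optimal deterministic stationary strategy exists and its value satisfies the Bellman equation [1].

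For a single operator $\mu$, let $\tau(x)$ be the least expected time to reach $0$ from $x$. It is finite exactly on the span of the support of $\mu$. The Bellman equation reads

$$\sum_v\mu(v)\,(\tau(x)-\tau(x+v))_+=1\qquad(x\ne0,\ \tau(x)<\infty).\tag{3}$$

Thus $-\tau$ is an easiest function in the sense of [2,13].

The next two lemmas express that it suffices to work on the best point found so far. Dumitriu, Tetali and Winkler [9] study a related principle.

**Lemma 3** *Let $\mu$ be an operator, let $W$ be a subspace, and define $\tau$ on $V/W$ for the image of $\mu$. Let $t>0$. If at most a fraction $1/t$ of the cosets satisfy $\tau\le t$, then every algorithm with the single operator $\mu$ has $\mathrm E(T)\ge t$ on every function with a unique optimum.*

*Proof* Let $x^*$ be the optimum and put $d(x)=\tau(x+x^*+W)$. Let $d_i$ be the minimum of $t$ and the $d$-values of the first $i$ points. Then $d_0=t$ and $d_T=0$.

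A uniform sample decreases $d_i$ by at most $t\cdot(1/t)=1$ in expectation. A parent $x$ satisfies $d(x)\ge d_i$. If $d(x)$ is finite, mutating $x$ gives an expected decrease of at most $\mathrm E(d(x)-d(x+v))_+\le1$ by (3). If $d(x)$ is infinite, so is $d(x+v)$. The drift is thus at most 1, and additive drift [2, Theorem 2] proves the claim. □

**Lemma 4** *Fix $S$ and a portfolio that contains the uniform distribution. There is a strategy whose walk, started uniformly at random, hits $S$ at a time $T'$ such that every algorithm satisfies*

$$\Pr(T\le t)\le n^{t/n}\Pr(T'\le t+n)+1/n\qquad\text{for all }t\ge 0.$$

*Proof* Put $\beta=n^{-1/n}$. Let $A(x)$ be the largest value of $\mathrm E(\beta^{T'})$ for a walk started in $x$, and take a strategy attaining it for all $x$. We have $A=1$ on $S$. For $x\notin S$ and every operator, the Bellman equation gives $\beta\,\mathrm E\max\{A(x),A(x+v)\}\le A(x)$. Hence for every $b\ge A(x)$,

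$$\beta\,\mathrm E\max\{b,A(x+v)\}\le\beta(b-A(x))+A(x)\le b.$$

Uniform sampling is one of the operators. So if $b_i$ is the largest $A$-value among the first $i\ge1$ points, then $\beta^ib_i$, stopped at $T$, is a supermartingale. Therefore

$$\beta^t\Pr(T\le t)\le\mathrm E(\beta^T)\le\mathrm E(b_1)=\mathrm E(\beta^{T'})\le\Pr(T'\le t+n)+\beta^{t+n}.\qquad\square$$

## 4 A Single Operator on Its Easiest Function

By Lemma 3, we need a quotient in which few points have a small value of $\tau$. We first count these points for operators that do not concentrate on small subspaces, and then find a suitable quotient.

### 4.1 Spread Operators

**Definition 5** For $\lambda>0$, an operator $\mu$ on $\mathbb F_2^m$ is *$\lambda$-spread* if $\mu(W\setminus\{0\})\le\lambda\dim W$ for every subspace $W$.

The following is a weighted form of Han's inequality.

**Lemma 6** *Let $\mu$ be $\lambda$-spread and let $\rho$ be a distribution on $\mathbb F_2^m$. Then*

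$$\sum_{x,v:\ 0<\rho(x)<\rho(x+v)}\rho(x)\mu(v)\Big(1+\ln\frac{\rho(x+v)}{\rho(x)}\Big)\le\lambda H(\rho).$$

*Proof* Let $X\sim\rho$ and $h_v=H(X\mid X+\langle v\rangle)$. A pair $\{x,x+v\}$ with probabilities $0<a<b$ contributes

$$a\ln(b/a)+(a+b)\ln(1+a/b)\ge a\,(1+\ln(b/a))$$

to $h_v$. So the left-hand side is at most $\sum_v\mu(v)h_v$.

List the nonzero vectors by non-increasing $h_v$, and keep each one that is not in the span of its predecessors. This gives a basis $b_1,\dots,b_m$. For $y\ge0$, every $v$ with $h_v>y$ is nonzero and is spanned by the $b_i$ with $h_{b_i}>y$. Hence

$$\mu\{v:h_v>y\}\le\lambda\,|\{i:h_{b_i}>y\}|.$$

Integrating over $y$ yields $\sum_v\mu(v)h_v\le\lambda\sum_ih_{b_i}$. In the coordinates of this basis, $h_{b_i}$ is the entropy of the $i$th coordinate of $X$ given all others. The chain rule gives $\sum_ih_{b_i}\le H(X)$. □

**Lemma 7** *Let $\mu$ be $\lambda$-spread, let $t\ge0$ and put $r_0=3e^{\lambda t}$. Then*

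$$|\{x:\tau(x)\le t\}|\le2\exp\Big(r_0\Big(7+\ln\Big(1+\frac1{\lambda r_0}\Big)\Big)\Big).$$

*Proof* For a parameter $c\ge7$ and $r\ge0$ define

$$G(r)=c+\ln\Big(1+\frac1{\lambda(r+1)}\Big),\qquad\varphi(r)=rG(r),\qquad a(r)=\frac{r+1}{G(r)}.$$

Since $-1/(r+1)\le G'(r)\le0$, we have $\varphi'\ge G-1>0$. We claim that for $0\le r'<r$ and $g=\varphi(r)-\varphi(r')$,

$$(\varphi(r)+a(r)+2)\ln\frac{r+3}{r'+3}\le1+g+\lambda a(r')e^g.\tag{4}$$

Write $\Delta=r-r'$, $G=G(r)$ and $y=(\Delta-1)(G-1)$. Then $g\ge\Delta(G-1)$. We also have $r+1\le(1+\Delta)(r'+1)$ and $G(r')\le G+\Delta\le(1+\Delta)G$. Together with $\lambda(r+1)e^G\ge e^7$, these give

$$\lambda a(r')e^g\ge\frac{e^{6+y}}{G(1+\Delta)^2}.\tag{5}$$

The left-hand side of (4) is at most

$$(r+1)\Big(G+\frac1G\Big)\frac{\Delta}{r'+3}\le\Delta\Big(G+\frac1G\Big)\max\Big\{1,\frac{1+\Delta}3\Big\}.$$

If $\Delta\le2$, this exceeds $1+g$ by at most

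$$\Delta-1+\frac\Delta G=\frac{y+2\Delta-1}G\le\frac{y+3}G\le\frac{e^{y+2}}G,$$

which is below the bound in (5). If $\Delta>2$, the left-hand side of (4) is at most $G(1+\Delta)^2$. In this case $y\ge\Delta+G-3$, so

$$G^2(1+\Delta)^4\le e^Ge^{\Delta+3}\le e^{6+y},$$

and (5) again suffices. This proves (4).

On the points with finite $\tau$, put $r(x)=3(e^{\lambda\tau(x)}-1)$ and $\rho(x)=e^{-\varphi(r(x))}/Z$, where $Z$ normalises. Then $\rho(0)=1/Z$ and $H(\rho)=\mathrm E_\rho\varphi+\ln Z$.

For each pair $(x,v)$ with $\tau(x+v)<\tau(x)<\infty$, apply (4) to $r=r(x)$ and $r'=r(x+v)$. Multiply by $\rho(x)\mu(v)$ and sum. The logarithm in (4) equals $\lambda(\tau(x)-\tau(x+v))$. So by (3), the left-hand sides sum to

$$\lambda\big(\mathrm E_\rho\varphi+\mathrm E_\rho a-a(0)/Z+2(1-1/Z)\big).$$

On the right, the terms $1+g$ contribute at most $\lambda H(\rho)$ by Lemma 6. The remaining terms contribute at most $\lambda\mathrm E_\rho a$, because $\rho(x)e^g=\rho(x+v)$. Since $a(0)\le1/7$, we obtain

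$$2(1-1/Z)\le\ln Z+1/(7Z).$$

This is false for $Z=2$, so $Z\ne2$ for every $c\ge7$. As $Z$ is continuous in $c$ and tends to 1 for $c\to\infty$, it follows that $Z<2$ for $c=7$. Every $x$ with $\tau(x)\le t$ contributes at least $e^{-\varphi(r_0)}$ to $Z$, which proves the lemma. □

### 4.2 Expected Optimisation Time

**Theorem 8** *For every XOR-invariant operator $\mu$ and every function with a unique optimum, every instance of Algorithm 1 with the single operator $\mu$ satisfies*

$$\mathrm E(T)\ge n\ln n-55n.$$

*Proof* For $\lambda>0$ let $W_\lambda$ be a subspace maximising $\mu(W)-\lambda\dim W$, and put $m(\lambda)=n-\dim W_\lambda$. By maximality, the image of $\mu$ in $V/W_\lambda$ is $\lambda$-spread.

The maximum value is a non-negative, convex, piecewise linear function of $\lambda$ that equals 1 at $\lambda=0$. Its slope is $-\dim W_\lambda$ except at finitely many points. Hence $m(\lambda)$ is non-decreasing and $\int_0^\infty(n-m(\lambda))\,d\lambda\le1$.

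Put $t=n\ell-55n$ and $\lambda_y=(\ell-y)/t$. Substituting in the integral gives

$$\int_0^\ell m(\lambda_y)\,dy\ge n\ell-t=55n.$$

Consequently some $y\in[0,\ell/2]$ satisfies

$$m(\lambda_y)\ge6ne^{-y}(8+y).$$

Otherwise, using monotonicity for $y>\ell/2$, the integral would be at most $54n+O(\sqrt n\,\ell^2)$.

Fix this $y$, and let $\lambda=\lambda_y$ and $m=m(\lambda)$. Then $m\ge\sqrt n$ and $\lambda\ge1/(2n)$. In Lemma 7 we have $r_0=3ne^{-y}$ and $1/(\lambda r_0)\le e^y$. So at most $2e^{r_0(8+y)}\le2e^{m/2}$ of the $2^m$ cosets have $\tau\le t$. Their fraction is $e^{-\Omega(\sqrt n)}\le1/t$, and Lemma 3 applies. □

Randomised local search (RLS), which flips one uniformly chosen bit, optimises OneMax in expected time at most $n\ln n+O(n)$. Theorem 8 is therefore tight up to $O(n)$.

## 5 Hybridising Arbitrary Operators

Adaptive operator selection creates two difficulties. Each operator has its own critical subspaces, so no single quotient will do. Moreover, the choice of operator carries information about the current point. We meet the first with a potential that ranges over all quotients, and the second by recording the choices only coarsely.

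### 5.1 An Entropy Potential

Fix $\theta_0\in(0,1/2)$. The random variables in this subsection take finitely many values.

**Definition 9** For a random point $X$, a random variable $Y$ and a random tuple of masks $\omega$, let

$$\Phi(X,Y;\omega)=\sum_z\Pr(\omega=z)\int_{\theta_0}^{1/2}\max_{W\supseteq\langle z\rangle}\big(\theta\operatorname{codim}W-H(X+W\mid Y,\omega=z)\big)\frac{d\theta}{\theta^2},$$

where $W$ ranges over subspaces of $V$.

For orientation, suppose that $Y$ and $\omega$ are empty and that the bits of $X$ are independent with entropies $h_i\in[\theta_0,1/2]$. Then $\Phi=\sum_i\ln(1/h_i)\pm O(n)$. Later, $\omega$ will hold masks whose acceptance has not yet been accounted for.

**Lemma 10**

(i) *If $X'-X\in\langle\omega\rangle$ almost surely, then $\Phi(X',Y;\omega)=\Phi(X,Y;\omega)$.*

(ii) *For every $Y'$ we have $\Phi(X,(Y,Y');\omega)\le\Phi(X,Y;\omega)+I(X;Y'\mid Y,\omega)/\theta_0$.*

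*Proof* In (i), all cosets in the definition are unchanged. In (ii), given $\omega=z$, conditioning on $Y'$ lowers each entropy by at most $I(X;Y'\mid Y,\omega=z)$, whatever $W$ is. Finally, $\int_{\theta_0}^{1/2}\theta^{-2}d\theta\le1/\theta_0$. □

The central lemma says that replacing a used mask by a fresh one from the same distribution raises the potential by at most 1. The used mask may be correlated with $X$ in any way.

**Lemma 11** *Let $u,w$ be random masks that have the same law given $\omega$, and let $w$ be independent of $(X,Y,\omega)$. Then*

$$\Phi(X,Y;(\omega,w))\le\Phi(X,Y;(\omega,u))+1.$$

*Proof* Condition on a value of $\omega$, and consider only subspaces containing its span. Put

$$\Gamma_\theta(W)=\theta\operatorname{codim}W-H(X+W\mid Y).$$

For each $\theta\in[\theta_0,1/2]$ choose a maximiser $W_\theta$, and let $\psi(\theta)=\Gamma_\theta(W_\theta)$. For $v\in V$ define $\theta_v=\inf\{\theta:v\notin W_\theta\}$, with $\theta_v=1/2$ if this set is empty.

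*The fresh mask.* We show that

$$\max_{W\ni v}\Gamma_\theta(W)\le\psi(\theta)-(\theta-\theta_v)_+.\tag{6}$$

This is trivial for $\theta\le\theta_v$. Otherwise, let $v\in W$ and take $\theta'<\theta$ with $v\notin W_{\theta'}$. By (2),

$$\Gamma_{\theta'}(W)+\Gamma_{\theta'}(W_{\theta'})\le\Gamma_{\theta'}(W\cap W_{\theta'})+\Gamma_{\theta'}(W+W_{\theta'}).$$

Maximality of $W_{\theta'}$ gives $\Gamma_{\theta'}(W)\le\Gamma_{\theta'}(W\cap W_{\theta'})$. The intersection misses $v$, so its codimension exceeds that of $W$. Hence

$$\Gamma_\theta(W)\le\Gamma_\theta(W\cap W_{\theta'})-(\theta-\theta')\le\psi(\theta)-(\theta-\theta').$$

Taking the infimum over $\theta'$ proves (6). Conditioning on $w$ does not change the law of $(X,Y)$. So the maximum in Definition 9, averaged over $w$, is at most $\psi(\theta)-\mathrm E(\theta-\theta_w)_+$.

*The used mask.* Given $u$, use the subspace $W_\theta+\langle u\rangle$. Its codimension is at least $\operatorname{codim}W_\theta-\mathbf 1\{\theta_u\le\theta\}$. Moreover,

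$$H(X+W_\theta+\langle u\rangle\mid Y,u)\le H(X+W_\theta\mid Y).$$

So the maximum in Definition 9, averaged over $u$, is at least $\psi(\theta)-\theta\Pr(\theta_u\le\theta)$.

Since $\theta_u$ and $\theta_w$ have the same law, the first average exceeds the second by at most $\mathrm E(\theta_u\mathbf 1\{\theta_u\le\theta\})$. The lemma follows from $\int_{\theta_u}^\infty\theta_u\theta^{-2}d\theta=1$. □

### 5.2 The Limits of Hybridisation

We apply the potential to slightly slowed operators. The *lazy version* of $\mu$ is

$$\mu'=(1-1/\ell)\mu+(1/\ell)\delta_0,$$

where $\delta_0$ is the point mass on the zero mask.

**Lemma 12** *Let $K=k+\ln N\le2n/\ell^6$, $|S|\le N$ and $s\le n\ell$. Suppose that the walk of some strategy, started uniformly at random and using the lazy versions of $\mu_1,\dots,\mu_k$, hits $S$ within $s$ steps with probability at least $e^{-K\ell^3}$. Then*

$$s\ge n\ln\frac n{K\ell^5}-O(n).$$

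*Proof* Put

$$M=\lfloor n/(K\ell)\rfloor,\qquad\kappa=3K\ell^3,\qquad\theta_0=K\ell^5/n.$$

Stop the walk when it hits $S$ or has made $s$ steps. Call its starting point $X_0$.

*Step 1: fixing a coarse schedule.* Give operator $j$ a tape of independent masks with law $\mu_j'$, which the walk reads in order. Cut each tape into batches of $M$ masks. A batch is *completed* when its last mask has been accepted or rejected. The *schedule* of a run lists the operators of the completed batches in order of completion.

A schedule has length at most $s/M\le2K\ell^2$, so there are at most $(k+1)^{2K\ell^2}\le e^{2K\ell^3}$ schedules. Hence for some schedule $(j_1,\dots,j_R)$, the event $\mathcal E$ that the walk hits $S$ and has this schedule has probability at least $e^{-\kappa}$.

List the first batch of every tape, followed, for $i=1,\dots,R$, by the next unlisted batch of tape $j_i$. This gives independent masks $u_1,\dots,u_L$, where $L=(k+R)M\le2n\ell$. Let $j(p)$ be the tape of $u_p$. For $p>kM$, let $p^-<p$ be the index of the mask $M$ places earlier on the same tape.

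As long as a run agrees with the schedule, it reads only listed masks. Thus $\mathcal E$ is determined by $(X_0,u_1,\dots,u_L)$. On $\mathcal E$, the run up to its $i$th completion reads only masks with index at most $(k+i-1)M$. Consequently,

$$\text{on }\mathcal E,\text{ the decision on }u_{p^-}\text{ is a function of }(X_0,u_{<p}).\tag{7}$$

From now on, $(X_0,u_1,\dots,u_L)$ has its law conditioned on $\mathcal E$. Let $q_p$ be the law of $u_p$ given $(X_0,u_{<p})$, and put $D_p=D(q_p\|\mu'_{j(p)})$. The chain rule for relative entropy gives

$$\big(n\ln2-H(X_0)\big)+\sum_p\mathrm E(D_p)\le\kappa.\tag{8}$$

*Step 2: coupling with independent masks.* Independently of $X_0$, draw independent masks $w_p\sim\mu_{j(p)}$ from the non-lazy operators. Generate $u_1,u_2,\dots$ in turn as follows, writing $q=q_p$ and $\mu=\mu_{j(p)}$. With probability $\min\{1,q(w_p)/\mu(w_p)\}$ set $u_p=w_p$. Otherwise draw $u_p$ with probabilities proportional to $\xi(v)=(q(v)-\mu(v))_+$. This is the usual maximal coupling, so $u_p$ has the required conditional law $q$.

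Call $p$ *exceptional* if $u_p\notin\{0,w_p\}$. Put $Y_p=u_p$ if $p$ is exceptional and $Y_p=0$ otherwise. In both cases $u_p-Y_p\in\{0,w_p\}$. Let $F_p=(X_0,u_{<p},w_1,\dots,w_L)$ and $I_p=I(F_p;Y_p)$. We claim that

$$\mathrm E\,|\{p:p\text{ is exceptional}\}|\le2\ell\kappa\qquad\text{and}\qquad\sum_pI_p=O(K\ell^5).\tag{9}$$

Fix $(X_0,u_{<p})$, and put

$$\varepsilon=\sum_{v\ne0}\xi(v),\qquad B=\sum_{v\ne0}\xi(v)\ln\frac{q(v)}{\mu'(v)}.$$

Then $\varepsilon$ is the probability that $p$ is exceptional. If $v\ne0$ and $\xi(v)>0$, then $q(v)/\mu'(v)>1/(1-1/\ell)$. Hence $\varepsilon\le\ell B$.

Write $h=q/\mu'$. Then $D_p=\sum_v\mu'(v)(h\ln h-h+1)(v)$, and all summands are non-negative. The terms of $B$ with $\xi(v)>0$ satisfy $\xi(v)\le\mu'(v)(h(v)-1)$. Also, $(h-1)\ln h\le2(h\ln h-h+1)$ for $h\ge1$. So $B\le2D_p$, and (8) gives the first part of (9).

For the second part, let $\pi$ be the probability that $p$ is exceptional given $F_p$. Its mean given $(X_0,u_{<p})$ is $\varepsilon$. Given $F_p$, the variable $Y_p$ equals $v\ne0$ with probability $\pi\xi(v)/\varepsilon$ (read as 0 if $\varepsilon=0$). With $\nu=(1-1/n)\delta_0+\mu/n$ we obtain

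$$D(\mathrm{law}(Y_p\mid F_p)\,\|\,\nu)\le\frac2n+\sum_{v\ne0}\frac{\pi\xi(v)}\varepsilon\ln\frac{n\,q(v)}{\varepsilon\mu(v)}.$$

Given $(X_0,u_{<p})$, the right-hand side has mean at most $2/n+\varepsilon\ln(n/\varepsilon)+B$. Since $\varepsilon\ln(n/\varepsilon)\le2\varepsilon\ell+1/n$, inequality (1) yields

$$I_p\le3/n+(4\ell^2+2)\,\mathrm E(D_p).$$

Summing over $p$ and using (8) proves (9).

*Step 3: the potential grows slowly.* Let $\alpha_p\in\{0,1\}$ indicate that the walk reads and accepts $u_p$. Put $J_{kM}=\{1,\dots,kM\}$ and $X_{kM}=X_0$. For $kM<p\le L$ define

$$J_p=(J_{p-1}\setminus\{p^-\})\cup\{p\},\qquad X_p=X_{p-1}+\alpha_{p^-}(u_{p^-}-Y_{p^-}).$$

Let $\omega_p=(w_i)_{i\in J_p}$ and $\Phi_p=\Phi(X_p,Y_{\le p};\omega_p)$.

By (8), $H(X_0+W)\ge\ln2\cdot\operatorname{codim}W-\kappa$ for every $W$. Since $X_0$ is independent of $\omega_{kM}$ and $1/2<\ln2$, we get $\Phi(X_0,\emptyset;\omega_{kM})\le\kappa/\theta_0$. For $p\le kM$, the variables $X_0$, $Y_{<p}$ and $\omega_{kM}$ are functions of $F_p$. Adding $Y_1,\dots,Y_{kM}$ one at a time, Lemma 10(ii) gives

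$$\Phi_{kM}\le\Big(\kappa+\sum_{p\le kM}I_p\Big)\Big/\theta_0.$$

Now let $p>kM$, and let $\omega$ be $\omega_{p-1}$ without $w_{p^-}$. By (7), the triple $(X_p,Y_{<p},\omega)$ is a function of $(X_0,u_{<p},w_{<p})$, and so it is independent of $w_p$. Given $\omega$, both $w_{p^-}$ and $w_p$ have law $\mu_{j(p)}$. Lemma 11 and Lemma 10(i) therefore give

$$\Phi(X_p,Y_{<p};\omega_p)\le\Phi(X_p,Y_{<p};\omega_{p-1})+1=\Phi_{p-1}+1.$$

Since $X_p$, $Y_{<p}$ and $\omega_p$ are functions of $F_p$, adding $Y_p$ costs at most $I_p/\theta_0$. There are $RM\le s$ such steps. By (9),

$$\Phi_L\le s+\Big(\kappa+\sum_pI_p\Big)\Big/\theta_0=s+O(n).\tag{10}$$

*Step 4: the final potential is large.* The walk ends in the point $X_0+\sum_p\alpha_pu_p\in S$. Hence

$$X_L\in S+\langle\omega_L\rangle+\langle Y_1,\dots,Y_L\rangle.$$

The dimension of the last span is at most the number of exceptional indices. So (9) gives

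$$H(X_L+\langle\omega_L\rangle\mid Y_{\le L},\omega_L)\le\ln N+2\ell\kappa.$$

Also $\dim\langle\omega_L\rangle\le kM\le n/\ell$. Choosing $W=\langle\omega_L\rangle$ for every $\theta$, and using $\ln(1/\theta_0)\le\ell$, we find

$$\Phi_L\ge\Big(n-\frac n\ell\Big)\ln\frac1{2\theta_0}-\frac{\ln N+2\ell\kappa}{\theta_0}\ge n\ln\frac1{\theta_0}-O(n).$$

Comparison with (10) completes the proof. □

**Theorem 13** *For every portfolio of $k$ XOR-invariant operators and every function with at most $N$ optima, every instance of Algorithm 1 satisfies*

$$\Pr\Big(T\le n\ln\frac n{k+\ln N}-6n\ln\ln n\Big)\le\frac2n.$$

*Proof* Let $t$ be the stated threshold, rounded down. We may assume $k+\ln N\le n/\ell^6$, since otherwise $t$ is negative. Add the uniform distribution to the portfolio, which at most doubles $K=k+\ln N$.

Take the strategy from Lemma 4 and put $s=t+2n\le n\ell$. For large $n$, this value of $s$ violates the conclusion of Lemma 12. So with lazy operators, the walk hits $S$ within $s$ steps with probability less than $e^{-\ell^3}$.

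The lazy walk is the original walk with idle steps inserted independently. The number of non-idle steps among the first $s$ is binomial with mean at least $s-n$. It is therefore at least $s-n=t+n$ with probability at least $1/2$. Hence $\Pr(T'\le t+n)\le2e^{-\ell^3}$, and Lemma 4 gives

$$\Pr(T\le t)\le2e^{\ell^2-\ell^3}+1/n\le2/n.\qquad\square$$

### 5.3 Matching Upper Bounds

Simple operators and functions attain the lower bound.

**Theorem 14** *Let $1\le k\le n$ and $1\le N\le2^n$. The infimum of $\mathrm E(T)$ over all portfolios of $k$ XOR-invariant operators, all functions with at most $N$ optima and all instances of Algorithm 1 is*

$$n\ln\frac n{k+\ln N}\pm O(n\ln\ln n).$$

*Proof* The lower bound follows from Theorem 13.

Suppose $k\ge\ln N$. Split the positions into $k$ blocks of size at most $\lceil n/k\rceil$, and let $\mu_j$ flip one uniformly chosen bit of block $j$. On OneMax, treat the blocks in turn. Apply $\mu_j$ and accept improvements until every bit of block $j$ has been tried. By the coupon collector bound, the expected time is at most $1+n(1+\ln\lceil n/k\rceil)$.

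Suppose $k<\ln N$, and put $r=\lfloor\ln N/\ln(n+1)\rfloor$. The function $\min\{\text{OneMax}(x),n-r\}$ has at most $(n+1)^r\le N$ optima. RLS optimises it in expected time at most

$$1+\sum_{i=r+1}^n\frac ni\le n\ln\frac n{\ln N}+O(n\ln\ln n).$$

Both cases give the claim, since $k+\ln N\le2\max\{k,\ln N\}$. □

We finally return to the hybridisation schemes of [2]. The (1+1) HA applies a randomly chosen operator, and the (1+1) HA-chained applies a random subset of the operators in sequence, both with fixed probabilities. Such mixtures and compositions of XOR-invariant operators are single operators in the sense of Definition 1. The parallel scheme $(1+k)$ HA and the sequential scheme $k\times$(1+1) HA are instances of Algorithm 1 with $k$ operators.

**Corollary 15** *Consider any $k$ XOR-invariant operators and any function with a unique optimum.*

(i) *The (1+1) HA and the (1+1) HA-chained need $n\ln n-O(n)$ expected evaluations, for every $k$ and all probabilities.*

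(ii) *If $k=n^{o(1)}$, every instance of Algorithm 1, including the $(1+k)$ HA and the $k\times$(1+1) HA, needs $(1-o(1))\,n\ln n$ evaluations with high probability.*

(iii) *For Algorithm 1, expected time $o(n\log n)$ requires $k\ge n^{1-o(1)}$, and expected time $O(n)$ requires $k=\Omega(n/\ln^6n)$.*

## 6 Conclusions

Easiest functions vary greatly between operators, but their runtimes obey a common limit. From a uniform start, no single XOR-invariant operator finds a unique optimum faster in expectation than RLS on OneMax, up to $O(n)$. Adaptive choice among $k\le n$ operators improves the best case by $n\ln k\pm O(n\ln\ln n)$. Since the function is arbitrary, no bijective re-encoding of the search space avoids these bounds.

Both main assumptions are needed. Without XOR-invariance, an operator that flips a random 0-bit solves OneMax in at most $n$ steps. With crossover, OneMax can be solved in expected time $o(n\log n)$ [4,6]. Corollary 15 shows that no portfolio of $n^{1-\Omega(1)}$ XOR-invariant mutation operators matches this on any function with a unique optimum.

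We leave open whether the error term in Theorem 14 can be reduced to $O(n)$ for $N=1$ and all $k$, as Theorem 8 does for $k=1$. It is also open whether Theorem 13 still holds when all unbiased operators are added to the portfolio without being counted in $k$.
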